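# On the Limits of Second-Order Symmetric Duality with Indefinite Hessians

Claude

*Autonomous unpublished manuscript*

We ask how far the kernel $f$ of the Hou–Yang symmetric dual programs, taken with the usual sign constraints, can depart from being convex–concave. Suppose that $\nabla_{xx}f$ and $\nabla_{yy}f$ are nonsingular, of orders $n$ and $m$, with $j$ negative and $k$ positive eigenvalues, respectively. A quadratic kernel with these data that satisfies weak duality exists if and only if $j<n$, $k<m$, and either $(j,k)=(n/2,m/2)$ or

$$2j+4k<n+2m\quad\text{and}\quad 4j+2k<2n+m.$$

For $C^2$ kernels and support functions of polytopes, the non-strict forms of these two inequalities describe exactly what can occur at a regular common local solution. We also show that deciding weak duality for rational quadratic forms with nonsingular partial Hessians is coNP-complete.

## 1. INTRODUCTION

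Cottle [3] proved symmetric duality for convex–concave quadratic kernels, and Dantzig, Eisenberg, and Cottle [4] treated nonlinear ones. Second-order pairs are due to Mond [13] and to Bector and Chandra [1], and support functions were brought in by Mond and Schechter [14]. Hou and Yang [10] combined these two features. Their weak duality theorem assumes second-order $F$-pseudo-convexity, and their strong duality theorem also assumes that $\nabla_{yy}f$ is definite.

Later work varied the models and repaired some of the hypotheses; see, for example, Husain and Ahmad [11]. Zălinescu [17] gave intrinsic characterizations of many notions of second-order generalized convexity. In the same spirit, one checks that the assumptions of [10] allow no eigenvalue of the wrong sign (Remark 2.1). This leaves open how many such eigenvalues duality itself allows.

The closest earlier result known to us is the conjugate cone theorem of Han and Mangasarian [8]. It implies that a strictly copositive matrix with a copositive inverse is positive definite. Without strictness, the zeros of the quadratic form are described by a theorem of Burachik and Svaiter [2], as extended to general symmetric forms by Simons and others [6, 16].

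In this article we use the polyhedral structure of that zero set to bound the two partial Hessians against each other, and we construct kernels attaining the bounds. For instance, when $n=m$, a quadratic kernel with nonsingular partial Hessians can satisfy weak duality with $k$ positive eigenvalues in $\nabla_{yy}f$ exactly when $k<3m/4$. Theorem 3.1 treats quadratic kernels with arbitrary support functions. Theorem 3.2 treats $C^2$ kernels at regular common local solutions, with support functions of polytopes. The bounds follow from the conclusions of the duality theorems, so no new notion of generalized convexity can pass them. Theorem 3.3 shows that no polynomial-time hypothesis captures all valid instances unless P = NP.

## 2. NOTATIONS AND PRELIMINARIES

Let $n,m\ge1$, let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be of class $C^2$, and let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets. We write $s(x|C)=\max_{w\in C}x^Tw$. The symbols $|\cdot|$, $\mathbf 1$, and $X^*$ denote the Euclidean norm, the vector of ones, and the dual cone $\{a:a^Tx\ge0\text{ for all }x\in X\}$. At the point under consideration we put

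$$A=\nabla_{xx}f,\qquad M=-\nabla_{yy}f,$$

and $B$ is the $m\times n$ Jacobian of $\nabla_yf$ with respect to $x$.

**Definition 2.1.** The kernel has *type* $(j,k)$ at a point if $A$ and $M$ are nonsingular and have $j$ and $k$ negative eigenvalues, respectively. Their signatures are

$$\alpha=n-2j,\qquad\beta=m-2k.$$

Let $V$ be a finite-dimensional real space with a nondegenerate symmetric bilinear form $[\cdot,\cdot]$, and put $Q(\zeta)=[\zeta,\zeta]$. Choose coordinates $\zeta=(\zeta_+,\zeta_-)$, with $\zeta_-\in\mathbb R^q$, in which $Q(\zeta)=|\zeta_+|^2-|\zeta_-|^2$. Orthogonality in $V$ refers to $[\cdot,\cdot]$. A vector is *null* if $Q$ vanishes at it, and a subspace is *isotropic* if all its vectors are null. The map $\zeta\mapsto\zeta_-$ is injective on an isotropic subspace, so such a subspace has dimension at most $q$. For $Z\subset V$ put

$$Z^\sharp=\{\kappa\in V:[\kappa,\zeta]\ge0\text{ for all }\zeta\in Z\}.$$

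**Definition 2.2.** A polyhedral convex cone $K\subset V$ is *admissible* if $Q\ge0$ on $K\cup K^\sharp$. The set of null vectors of $K$ is denoted by $\Lambda$.

The first lemma is the conic case of the results of [2, 6, 16]. We include the short proof.

**Lemma 2.1.** (i) *If $Z$ consists of null vectors and $\{\zeta_-:\zeta\in Z\}=\mathbb R^q$, then $Q\ge0$ on $Z^\sharp$.*

(ii) *If $K$ is admissible, then $\Lambda$ is also the set of null vectors of $K^\sharp$, and $\zeta\mapsto\zeta_-$ maps $\Lambda$ bijectively onto $\mathbb R^q$.*

*Proof.* (i) Given $\kappa\in Z^\sharp$, choose $\zeta\in Z$ with $\zeta_-=\kappa_-$. Then $|\kappa_-|^2\le\kappa_+^T\zeta_+\le|\kappa_+||\kappa_-|$.

(ii) For $\zeta\in\Lambda$, $\kappa\in K$, and $t>0$ we have $0\le Q(\zeta+t\kappa)=2t[\zeta,\kappa]+t^2Q(\kappa)$. Hence $\Lambda\subset K^\sharp$. Since $K^{\sharp\sharp}=K$, the first claim follows by symmetry. For $\zeta,\zeta'\in\Lambda$ we obtain $Q(\zeta-\zeta')=-2[\zeta,\zeta']\le0$, which gives injectivity.

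Given $b\in\mathbb R^q$, let $\zeta$ be the Euclidean projection of $(0,2b)$ onto $K$, and put $\zeta'=(\zeta_+,2b-\zeta_-)$. The optimality conditions for the projection say that $\zeta'\in K^\sharp$ and $[\zeta,\zeta']=0$. Thus

$$0\le Q(\zeta)+Q(\zeta')=Q(\zeta-\zeta')=-4|\zeta_--b|^2,$$

so $\zeta\in\Lambda$ and $\zeta_-=b$. ∎

For an admissible $K$, the bilinear form is nonnegative on the polyhedral cone $K\cap K^\sharp$. If a sum of two vectors of this cone is null, both vectors are therefore null. Hence $\Lambda$ is a union of faces of $K\cap K^\sharp$; compare the description of zeros of copositive matrices in [9]. We call the maximal faces contained in $\Lambda$ *cells*. Every cell spans an isotropic subspace.

**Lemma 2.2.** *Let $K$ be admissible. Every cell $\tau$ has dimension $q$. Every facet $\phi$ of $\tau$ equals $\tau\cap\tau'$ for another cell $\tau'$. For $\zeta\in\tau'\setminus\phi$, the kernel of $[\zeta,\cdot]$ on $\operatorname{span}\tau$ is $\operatorname{span}\phi$.*

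*Proof.* The images of the cells are finitely many closed cones covering $\mathbb R^q$, so those of dimension $q$ already cover it. By injectivity, the $q$-dimensional cells cover $\Lambda$. A face that contains a relative interior point of $\tau$ contains $\tau$. Hence $\dim\tau=q$.

Take a relative interior point of $\phi$. Its image is a limit of points outside the image of $\tau$, so the point lies in another cell $\tau'$. Then $\tau\cap\tau'$ is a proper face of $\tau$ containing $\phi$, and so equals $\phi$.

The functional $[\zeta,\cdot]$ vanishes on $\phi$. If it vanished on $\tau$, then $\operatorname{span}\tau+\mathbb R\zeta$ would be isotropic, which forces $\zeta\in\operatorname{span}\tau$. As $\tau$ is a face of $K\cap K^\sharp$, this would give $\zeta\in\tau\cap\tau'=\phi$. ∎

The programs to be studied are the following.

**Primal Problem (P):** Minimize $f(x,y)+s(x|C)-y^Tz-\frac12p^T\nabla_{yy}f(x,y)p$ subject to

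$$g:=z-\nabla_yf(x,y)-\nabla_{yy}f(x,y)p\ge0,\qquad y^Tg\le0,\qquad z\in D,\qquad x\ge0.$$

**Dual Problem (D):** Maximize $f(u,v)-s(v|D)+u^Tw-\frac12r^T\nabla_{xx}f(u,v)r$ subject to

$$a:=w+\nabla_xf(u,v)+\nabla_{xx}f(u,v)r\ge0,\qquad u^Ta\le0,\qquad w\in C,\qquad v\ge0.$$

*Weak duality* means $\inf(\mathrm P)\ge\sup(\mathrm D)$. Changing the sign of $f$ and interchanging its arguments, as well as $C$ and $D$, interchanges the two programs. We call this *symmetry*.

The constraints $x\ge0$ and $v\ge0$ are those of [14]. They are not printed in [10], which instead requires its sublinear functional to satisfy $F_{x,u}(a)+a^Tu\ge0$ for $a\ge0$, with a similar condition in $v$. For $F_{x,u}(a)=(x-u)^Ta$ this requirement is exactly $x\ge0$. Section 4(iii) treats quadratic kernels without the sign constraints.

**Remark 2.1.** In [10], the function $h=f(\cdot,v)+(\cdot)^Tw$ is assumed to satisfy, for every $r$,

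$$F_{x,u}(\nabla h(u)+Ar)\ge0\ \Longrightarrow\ h(x)\ge h(u)-\tfrac12r^TAr.$$

At a dual feasible point we have $F_{x,u}(a)\ge-a^Tu\ge0$. If $d^TAd<0$, the conclusion of the implication fails at $r\pm td$ for large $t$. Then $F_{x,u}(a\pm tAd)<0$, and sublinearity gives $F_{x,u}(2a)<0$, a contradiction. Thus $A$, and likewise $M$, is positive semidefinite under the assumptions of [10].

When $f$ is quadratic, put $\eta=y+p$ and $\xi=u+r$. Then $g=z-\nabla_yf(x,\eta)$ and $a=w+\nabla_xf(\xi,v)$. By Taylor's formula the two objectives are

$$f(x,\eta)-\eta^T\nabla_yf(x,\eta)+s(x|C)-y^Tg,\tag{1}$$

$$f(\xi,v)-\xi^T\nabla_xf(\xi,v)-s(v|D)+u^Ta.\tag{2}$$

At feasible points $-y^Tg\ge0\ge u^Ta$. Both terms can be made zero, keeping $\eta$ and $\xi$ fixed, by taking $y=0$ and $u=0$.

## 3. DUALITY WITH INDEFINITE HESSIANS

Suppose that $f$ has type $(j,k)$ at some point. On $V=\mathbb R^n\times\mathbb R^m$ we use the form

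$$Q(d,e)=d^TAd+e^TMe,$$

for which $q=j+k$. Given polyhedral cones $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, let

$$K=\{(d,e):d\in X,\ Me-Bd\in Y^*\}.\tag{3}$$

This is the sum of the cones $K_1=\{(d,M^{-1}Bd):d\in X\}$ and $K_2=\{0\}\times M^{-1}Y^*$. Consequently

$$K^\sharp=\{(d,e):e\in Y,\ Ad+B^Te\in X^*\}.\tag{4}$$

Symmetry interchanges $K$ with $K^\sharp$ and $\alpha$ with $\beta$. Both of our bounds rest on the next lemma.

**Lemma 3.1.** *Suppose that the cone (3) is admissible and that $\Lambda$ contains no line through the origin. Then $\alpha+2\beta\ge0$. If equality holds and $Y^*$ spans $\mathbb R^m$, then $\alpha=\beta=0$.*

*Proof.* Put $V_1=\{(d,M^{-1}Bd):d\in\mathbb R^n\}$ and $V_2=\{0\}\times\mathbb R^m$. Let $\Pi$ be the projection onto $V_2$ along $V_1$. Both $\Pi$ and $I-\Pi$ map $K$ into $K$. The form is nondegenerate on $V_2$, with $\pi:=m-k$ positive squares. Since $\alpha+2\beta=n-2(q-\pi)$, we must show that $\dim V_1\ge2(q-\pi)$.

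*Step 1: the image of a cell.* Let $\tau$ be a cell with span $L$. For $\zeta,\zeta'\in\tau$,

$$0=[\zeta',\zeta]=[\zeta',\Pi\zeta]+[\zeta',\zeta-\Pi\zeta].$$

Both terms are nonnegative because $\zeta'\in K^\sharp$. Hence

$$\Pi\zeta\perp L\quad\text{and}\quad\zeta-\Pi\zeta\perp L\qquad(\zeta\in\tau).\tag{5}$$

By Lemma 2.1(i), $Q\ge0$ on $L^\perp$, and hence on $\Pi L$. Therefore $\dim\Pi L\le\pi$.

*Step 2: a transversal face.* Choose $\tau$ so that $\delta=\dim\Pi L$ is maximal. The space $L_1=L\cap V_1$ has dimension $q-\delta$. Let $\rho$ be a minimal face of $\tau$ whose span $R$ satisfies $\Pi R=\Pi L$.

We claim that $R\cap V_1=\{0\}$. Suppose that this space contains a vector $\kappa\ne0$. Since $\rho$ contains no line, every point of $\rho$ can be moved parallel to $\kappa$ into a proper face of $\rho$. Then $\Pi\rho$ is the union of the images of the proper faces. One of these images has dimension $\delta$, contrary to minimality. Thus $L=L_1\oplus R$.

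*Step 3: the neighboring cells.* Let $\phi_i$ run through the facets of $\tau$ that contain $\rho$. The intersection of their spans is $R$, an empty intersection being read as $L$. Choose cells $\tau_i$ and vectors $\zeta_i\in\tau_i\setminus\phi_i$ as in Lemma 2.2.

Since $\rho\subset\tau_i$, maximality of $\delta$ gives $\Pi(\operatorname{span}\tau_i)=\Pi R$. Subtracting a vector of $R$ from $\zeta_i$, we obtain

$$\omega_i\in V_1\cap\operatorname{span}\tau_i$$

with the same products with $L$ as $\zeta_i$. By Lemma 2.2, a vector of $L_1$ orthogonal to every $\omega_i$ lies in $R$, and so is zero.

Consider the linear map that sends $\omega\in V_1$ to the functional $[\omega,\cdot]$ on $L_1$. The images of the $\omega_i$ span the dual space of $L_1$, and the kernel of the map contains $L_1$. Hence

$$\dim V_1\ge2(q-\delta)\ge2(q-\pi).$$

*Step 4: splitting in the case of equality.* Suppose that $\dim V_1=2(q-\pi)$. Then $\delta=\pi$, the kernel of the above map is exactly $L_1$, and $V_1$ is spanned by $L_1$ and the $\omega_i$. A vector of $V_1\cap V_1^\perp$ lies in $L_1$ and is orthogonal to all $\omega_i$, so it is zero. Thus $V_1$ is nondegenerate. It contains an isotropic subspace of half its dimension, so it has $q-\pi$ squares of each sign.

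Let $\zeta\in\rho$. Applying (5) to $\tau$ and to each $\tau_i$ shows that $\Pi\zeta$ and $\zeta-\Pi\zeta$ are orthogonal to $V_1$. The second vector lies in $V_1$, so it vanishes. Therefore

$$\Pi L=R\subset L\cap V_1^\perp.$$

In particular, $\Pi$ and $I-\Pi$ map $\tau$ into $K\cap L\subset\Lambda$.

An isotropic subspace of $V_1$ has dimension at most $q-\pi$. Hence the image of every cell under $\Pi$ has dimension at least $\pi$, and the argument just given applies to every cell. We conclude that

$$\Pi\Lambda\subset\Lambda\cap V_1^\perp,\qquad(I-\Pi)\Lambda\subset\Lambda.\tag{6}$$

*Step 5: the signature of $V_2$.* Put $W=\operatorname{span}\Pi\Lambda\subset V_2\cap V_1^\perp$. A vector $\omega\in W\cap W^\perp$ is null and orthogonal to $\Lambda$. Choose $\zeta\in\Lambda$ with $\zeta_-=\omega_-$. Then $Q(\zeta-\omega)=0$, so $\omega=\zeta\in\Lambda$. Likewise $-\omega\in\Lambda$, and hence $\omega=0$. Thus $W$ is nondegenerate.

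The space $W$ has at most $\pi$ positive squares because it lies in $V_2$. It has at most $\pi$ negative squares because it lies in $V_1^\perp$. It contains the isotropic $\pi$-dimensional space $R$, so it has exactly $\pi$ of each. It follows that $V_2\cap W^\perp$ is negative definite.

Let $\kappa\in K_2$, and let $\kappa'$ be its component in $V_2\cap W^\perp$. For $\zeta\in\Lambda$, (6) gives

$$[\kappa',\zeta]=[\kappa',\zeta-\Pi\zeta]=[\kappa,\zeta-\Pi\zeta]\ge0.$$

By Lemma 2.1(i), $Q(\kappa')\ge0$, so $\kappa'=0$. If $Y^*$ spans $\mathbb R^m$, then $K_2$ spans $V_2$, and therefore $V_2=W$. Thus $\beta=0$, and then $\alpha=0$. ∎

**Theorem 3.1 (Limits of Weak Duality).** *For integers $0\le j\le n$ and $0\le k\le m$, the following are equivalent.*

(i) *For some $C$, $D$, and some quadratic kernel of type $(j,k)$, both programs have finite values.*

(ii) *For some $C$, $D$, and some quadratic kernel of type $(j,k)$, weak duality holds.*

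(iii) *For $C=\{0\}$, $D=\{0\}$, and some quadratic form of type $(j,k)$, we have $\min(\mathrm P)=\max(\mathrm D)$.*

(iv) *We have $j<n$ and $k<m$, and either $\alpha=\beta=0$ or*

$$\alpha+2\beta>0\quad\text{and}\quad2\alpha+\beta>0.$$

*Proof.* Both programs are feasible because $A$ and $M$ are nonsingular. Hence (iii) implies (ii), and (ii) implies (i). In the rest of the proof we take $X=\mathbb R^n_+$ and $Y=\mathbb R^m_+$.

Assume (i). Start from a primal feasible point with $y=0$, and add $t(d,e)$ to $(x,\eta)$, where $(d,e)\in K$ and $t\ge0$. Feasibility is preserved. Since $C$ is compact, (1) equals $\frac12t^2Q(d,e)+O(t)$ as $t\to\infty$. Thus $Q\ge0$ on $K$, and by symmetry on $K^\sharp$.

The cone $K$ is linearly isomorphic to an orthant, so $\Lambda$ contains no line. Lemma 3.1 and symmetry give the conditions on $\alpha$ and $\beta$. Since $K_2\ne\{0\}$, the matrix $M$ is not negative definite. Hence $k<m$, and likewise $j<n$. This proves (iv).

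Assume (iv). If $f$ is a quadratic form, then

$$f-y^T\nabla_yf=\tfrac12Q=-(f-x^T\nabla_xf),\tag{7}$$

$$K=\{x\ge0,\ \nabla_yf\le0\},\qquad K^\sharp=\{y\ge0,\ \nabla_xf\ge0\}.$$

By (1) and (2), admissibility of $K$ gives $\min(\mathrm P)=\max(\mathrm D)=0$, with both values attained at the origin. Admissibility is preserved when kernels in disjoint sets of variables are added. The four kernels

$$\tfrac12x_1^2,\qquad x_1x_2,\qquad-\tfrac12y_1^2,\qquad-y_1y_2\tag{8}$$

are admissible, because for each of them $K=K^\sharp$ is the orthant. Their sums realize every type with $\alpha,\beta\ge0$.

By symmetry it remains to treat $\beta=-\ell<0$, in which case $\alpha\ge2\ell+1$. Write

$$x=(x_0,x',x'')\in\mathbb R\times\mathbb R^\ell\times\mathbb R^\ell,\qquad y=(y_0,y_1,y')\in\mathbb R\times\mathbb R\times\mathbb R^\ell,$$

$$\theta=y_0-x_0,\qquad h=x''-x'-y'+(\theta+y_1)\mathbf 1,$$

and define

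$$f_\ell(x,y)=x'^Tx''+\theta(\mathbf 1^Tx'-y_1)+\tfrac12\theta^2+\tfrac12|h|^2.\tag{9}$$

Then

$$2f_\ell(x,0)=x_0^2+|x'|^2+|x''-x_0\mathbf 1|^2,$$

$$2f_\ell(0,y)=(y_0-y_1)^2-y_1^2+|y'-(y_0+y_1)\mathbf 1|^2.$$

Thus $f_\ell$ has type $(0,\ell+1)$, and its signatures are $2\ell+1$ and $-\ell$.

The components of $a=\nabla_xf_\ell$ and $g=-\nabla_yf_\ell$ are

$$a'=x''+\theta\mathbf 1-h,\qquad a''=x'+h,\qquad a_0=y_1-\theta-\mathbf 1^Ta'',$$

$$g_0=a_0,\qquad g_1=\theta-\mathbf 1^Th,\qquad g'=h.$$

Since $y'=a'-x'+y_1\mathbf 1$, we have $y^Tg=y_0a_0+y_1\theta+(a'-x')^Th$. Adding (9) and using (7), we get

$$\tfrac12Q(x,y)=y_0a_0+a'^Ta''+\tfrac12\theta^2+\tfrac12|h|^2.\tag{10}$$

On $K^\sharp$ we have $y\ge0$ and $a\ge0$, so (10) is nonnegative. On $K$ we have $x\ge0$, $a_0\ge0$, $h\ge0$, and $\theta\ge\mathbf 1^Th$. These give $y_0=x_0+\theta\ge0$, $a'\ge0$, and $a''\ge0$, so (10) is again nonnegative. Thus $f_\ell$ is admissible.

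Finally, add to $f_\ell$, in new variables, $m-k-1$ copies of $-y_1y_2$, $j$ copies of $x_1x_2$, and $\alpha-2\ell-1$ copies of $\frac12x_1^2$. The sum has the required dimensions and type. ∎

**Remark 3.1.** For the kernel (9), the point $\bar x=0$, $\bar y=(0,1,\mathbf 1)$ solves both programs with $p=0$ and $r=0$. There $g\ne0$, which is the nonvanishing condition in the strong duality theorem of [10]. Yet all but one of the eigenvalues of $\nabla_{yy}f_\ell$ are positive.

We turn to general kernels. Call $(\bar x,\bar y)$ a *common local solution* if, for some $\bar z$ and $\bar w$, the points $(\bar x,\bar y,\bar z,0)$ and $(\bar x,\bar y,\bar w,0)$ are locally optimal for (P) and (D) and have equal objective values. This is the local form of the conclusion of strong duality in [10]. With gradients taken at $(\bar x,\bar y)$, define

$$X_0=\{x\ge0:s(x|C)+x^T\nabla_xf\le0\},\qquad X=X_0+\mathbb R\bar x,$$

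$$Y_0=\{v\ge0:s(v|D)-v^T\nabla_yf\le0\},\qquad Y=Y_0+\mathbb R\bar y.$$

Call the solution *regular* if the form $\nabla^2f(\bar x,\bar y)$ is nondegenerate on the largest subspace contained in $X\times Y$. A solution at the origin is always regular. When $C$ and $D$ are $\{0\}$, regularity means that the principal submatrix of $\nabla^2f$ indexed by the positive coordinates of $(\bar x,\bar y)$ is nonsingular.

**Theorem 3.2 (Limits of Strong Duality).** *Let $f$ be of class $C^2$, and let $C$ and $D$ be polytopes. If $f$ has type $(j,k)$ at a regular common local solution, then*

$$\alpha+2\beta\ge0\quad\text{and}\quad2\alpha+\beta\ge0.\tag{11}$$

*Conversely, every type satisfying (11) occurs at a regular common local solution for a quadratic kernel with $C=\{0\}$ and $D=\{0\}$.*

*Proof.* Put $\bar a=\bar w+\nabla_xf$ and $\bar g=\bar z-\nabla_yf$. Feasibility gives $\bar x^T\bar a=\bar y^T\bar g=0$. Equality of the objective values gives $s(\bar x|C)=\bar x^T\bar w$ and $s(\bar y|D)=\bar y^T\bar z$. Hence $\bar x\in X_0$ and $\bar y\in Y_0$. Since $\bar a,\bar g\ge0$, the support function inequalities defining $X_0$ and $Y_0$ hold with equality on these cones.

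Let $(d,e)$ belong to the cone (3), and put $\gamma=Me-Bd\in Y^*$. The polyhedron $\mathbb R^m_+-D+\nabla_yf$ contains the origin, and its dual cone is $Y_0$. The cone it generates is closed, and so equals $Y_0^*$. It follows that the polyhedron contains a positive multiple of $\gamma$. Interpolating with $(\bar g,\bar z)$, we obtain for small $t>0$

$$t\gamma=g_t-z_t+\nabla_yf,\qquad g_t\ge0,\qquad z_t\in D,$$

with $(g_t,z_t)\to(\bar g,\bar z)$ as $t\to0$. As $\bar y^T\gamma=0$, we have

$$0=\bar y^Tg_t+\bigl(s(\bar y|D)-\bar y^Tz_t\bigr).$$

Both terms are nonnegative, so both vanish.

For small $t$, the point $x_t=\bar x+td$ lies in $X_0$. Define $p_t$ by

$$z_t-\nabla_yf(x_t,\bar y)-\nabla_{yy}f(x_t,\bar y)p_t=g_t.$$

Then $p_t=te+o(t)$, and $(x_t,\bar y,z_t,p_t)$ is feasible for (P). Because $s(x_t|C)+x_t^T\nabla_xf=0$, its objective value exceeds that of $(\bar x,\bar y,\bar z,0)$ by

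$$\tfrac12t^2Q(d,e)+o(t^2).$$

Local optimality gives $Q\ge0$ on $K$. By symmetry, $K$ is admissible.

Suppose that $\pm(d,e)\in\Lambda$. By (3) and (4), $\pm(d,e)\in X\times Y$, and the vector

$$\nabla^2f\,(d,e)=(Ad+B^Te,\ Bd-Me)$$

has zero Euclidean product with all of $X\times Y$. Regularity gives $(d,e)=0$. Lemma 3.1 and symmetry now yield (11).

For the converse, consider

$$f_*(x_1,x_2,y)=x_1x_2+\tfrac12(y-1+x_1-x_2)^2$$

at $(0,0,1)$, where its value and gradient vanish. Here $A=I$ and $M=-1$, so the signatures are $2$ and $-1$. If $x\ge0$, $\eta\ge0$, and $g=-\nabla_yf_*(x,\eta)\ge0$, then

$$f_*(x,\eta)+\eta g=x_1x_2+\tfrac12g^2+\eta g\ge0.$$

If $\nabla_xf_*(\xi,v)\ge0$, then $\xi_1\ge1-v$ and $\xi_2\ge v-1$. Hence

$$f_*(\xi,v)-\xi^T\nabla_xf_*(\xi,v)=\tfrac12\bigl((v-1)^2-|\xi|^2\bigr)\le0.$$

Take a sum of copies of $f_*$ and of the kernels (8), in disjoint variables, with the latter based at the origin. By (1) and (2), the base point is a common local solution. It is regular, because its positive coordinates are the $y$-variables of the copies of $f_*$, on which the Hessian is the identity.

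If $\alpha,\beta\ge0$, the kernels (8) suffice. If $\beta=-\ell<0$, use $\ell$ copies of $f_*$, $m-k$ copies of $-y_1y_2$, $j$ copies of $x_1x_2$, and $\alpha-2\ell$ copies of $\frac12x_1^2$. The case $\alpha<0$ follows by symmetry. ∎

The last theorem starts from the hardness of testing the sign of a linear combination of absolute values of linear forms. That hardness is due to Kulmburg and Althoff [12], and the use of graph cuts to prove it follows Froese, Grillo, and Skutella [5].

**Theorem 3.3 (Recognition of Weak Duality).** *Let $C=\{0\}$ and $D=\{0\}$. It is coNP-complete to decide whether weak duality holds for a given rational quadratic form with $A$ and $M$ nonsingular. This remains true for $m=1$ and $f=\frac12x^TAx-\frac12y^2$.*

*Proof.* By the proof of Theorem 3.1, weak duality is equivalent to admissibility of (3), with $X$ and $Y$ the orthants. This amounts to the copositivity of two rational matrices, which is in coNP [15].

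For hardness, take a graph on $\{1,\dots,N\}$ with edge set $\mathcal E$ and an integer $\mu$. Deciding whether every cut has at most $\mu$ edges is coNP-complete [7]. For $b=(b_0,\dots,b_N)$ put

$$\varphi(b)=2\mu|b_0|-\sum_{\{i,i'\}\in\mathcal E}|b_i-b_{i'}|+N\sum_{i=1}^N\bigl(|b_i+b_0|+|b_i-b_0|-2|b_0|\bigr).$$

The last bracket is twice the distance from $b_i$ to $[-|b_0|,|b_0|]$. Moving $b_i$ to the nearest point of that interval therefore does not increase $\varphi$. For fixed $b_0$, the function $\varphi$ is concave on the resulting cube. At a vertex it equals $2|b_0|(\mu-\sigma)$, where $\sigma$ is the size of the corresponding cut. Thus $\varphi\ge0$ everywhere if and only if every cut has at most $\mu$ edges.

Write $\varphi(b)=\sum_{i=1}^\ell c_i|(Tb)_i|$ with $c$ and $T$ integral. Let $E$ be the Euclidean orthogonal projector onto the range of $T$. It is rational and computable in polynomial time. For $x=(x',x'',\lambda)\in\mathbb R^\ell\times\mathbb R^\ell\times\mathbb R$, define $A$ by

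$$x^TAx=2x'^Tx''+|(I-E)(x'-x'')|^2+2\lambda c^T(x'+x'')+(2|c|^2+1)\lambda^2.$$

The same form equals

$$\tfrac12|x'+x''+2\lambda c|^2+\tfrac12|(I-E)(x'-x'')|^2+\lambda^2-\tfrac12|E(x'-x'')|^2.$$

So $A$ is nonsingular, and we may take $x_-=E(x'-x'')/\sqrt2$ in the range of $T$. Weak duality for $f=\frac12x^TAx-\frac12y^2$ means that the orthant $O=\mathbb R^{2\ell+1}_+$ is admissible for this form.

Let $Z$ consist of the vectors $\zeta_b=(\max(Tb,0),\max(-Tb,0),0)\in O$. They are null, and the vectors $(\zeta_b)_-=Tb/\sqrt2$ fill the range of $T$. Moreover,

$$\zeta_b^TAx=x'^T\max(-Tb,0)+x''^T\max(Tb,0)+\lambda\varphi(b).$$

If $\varphi\ge0$, then $O\cup O^\sharp\subset Z^\sharp$, and $O$ is admissible by Lemma 2.1(i). If $\varphi(b)<0$, the form is negative at $\zeta_b+(0,0,\lambda)\in O$ for small $\lambda>0$. ∎

## 4. SPECIAL CASES

We record what the theorems give for some familiar programs and matrices.

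(i) For quadratic $f$ with $C=\{0\}$ and $D=\{0\}$, formulas (1) and (2) reduce (P) and (D) to the programs of Cottle [3]. Theorem 3.1 lists all the inertias with which his duality relation can hold when both matrices are nonsingular.

(ii) Let $P$ be a nonsingular symmetric matrix with diagonal blocks of orders $n$ and $m$, and suppose that $P_{22}$ is nonsingular. Put $M=P_{22}^{-1}$, $B=MP_{21}$, and $A=P_{11}-P_{12}MP_{21}$. In the coordinates $(d,Me-Bd)$, the form $Q$ has matrix $P$, and the cone $K$ of Theorem 3.1 is the orthant. That theorem therefore gives exactly the possible inertias of $P_{22}$ and its Schur complement when $P$ and $P^{-1}$ are both copositive. By Theorem 3.3, recognizing such matrices is coNP-complete, although the strictly copositive ones among them are just the positive definite matrices [8].

(iii) Delete the constraints $x\ge0$ and $v\ge0$, and suppose that both values are finite for a quadratic kernel of type $(j,k)$. The cone $K$ of Theorem 3.1 is admissible, and now $Q\ge0$ on the larger cone $V_1+K_2$. As in Lemma 2.1(ii), every $(d,e)\in\Lambda$ is orthogonal to $V_1$, that is, $Ad+B^Te=0$. By symmetry, $Me-Bd=0$. These equations define an isotropic subspace, which $\Lambda$ must fill because it projects onto $\mathbb R^q$. Since $K$ contains no line, $j=k=0$. Thus the sign constraints are essential to the indefinite examples of Theorem 3.1.

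**Remark 4.1.** The following examples show why the hypotheses are needed. The sets $C$ and $D$ are $\{0\}$ unless stated otherwise.

*Nonsingularity.* Let $n=m$ and $f=\frac12(x+y)^T(I-\mathbf 1\mathbf 1^T/n)(x+y)$. The constraints force the gradients in (1) and (2) to vanish, so both optimal values are zero. Here $j=0$ and $k=n-1$, which violates (11) for $n\ge5$.

*Regularity.* For $n=m=1$ and $f=\frac12(x+y-2)^2$, formulas (1) and (2) show that $(1,1)$ is a common local solution. Here $\alpha+2\beta=-1$.

*Polytopes.* Let $A$ have one positive and $n-1$ negative eigenvalues, chosen so that one convex half $\mathcal L$ of $\{x:x^TAx\ge0\}$ lies in $\mathbb R^n_+$. Then $\mathcal L^*=A\mathcal L\supset\mathbb R^n_+$. Take

$$f=\tfrac12x^TAx-\tfrac12y^2,\qquad C=\{w\in-\mathcal L^*:|w|\le1\}.$$

We have $s(x|C)=\operatorname{dist}(x,\mathcal L)$, so the primal objective is at least $(1-\|A\||x|)\operatorname{dist}(x,\mathcal L)$. Dual feasibility gives $A\xi=a-w\in\mathcal L^*$, so $\xi\in\mathcal L$ and the dual objective is at most zero. The origin is therefore a regular common local solution, yet $2\alpha+\beta=5-2n<0$ for $n\ge3$. Curved support functions can thus break the bounds locally. By Theorem 3.1, they cannot do so globally for a quadratic kernel with nonsingular partial Hessians.

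We do not determine whether a nonquadratic kernel can satisfy global weak duality and have, at a common solution, a type excluded by Theorem 3.1.
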